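# Stochastic subset conditional gradient: a short proof of the corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence of the Stochastic Subset Conditional Gradient method, which updates a random fraction $\alpha$ of the blocks per iteration and uses exact line search. The objective is convex and $L$-smooth, the feasible set has diameter at most $R$, and the oracle satisfies the original sampling assumptions. The original theorem asserts the expected error bound $2LR^2/(\alpha^2(N+2))$ whenever the initial error is at most $LR^2/\alpha^2$. We show that this is false for $\alpha<1/3$, and we prove two corrections by estimating a single integral. The bound holds if the initial error is at most $LR^2/\alpha$. Under the original hypothesis, it holds after a delay of $\alpha^{-1}\ln(2/\alpha-1)$ iterations. Along $\alpha=1/n\to0$, the first correction is optimal up to a constant factor and the second is asymptotically exact. For $\alpha\ge1/2$ we prove the original statement unchanged.

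**Keywords:** Convex optimization · Frank-Wolfe algorithm · Block-coordinate methods

## 1 Introduction

On a large road network, most of the cost of a Frank-Wolfe iteration [2] comes from finding shortest paths. The method of [1] lowers this cost by rerouting only a random fraction $\alpha$ of the correspondences. Write $h_N=\mathbb Ef(x_N)-f(x^*)$. Theorem 1 of [1] asserts that

$$h_0\le\frac{LR^2}{\alpha^2}\qquad\text{implies}\qquad h_N\le\frac{2LR^2}{N+2}\cdot\frac1{\alpha^2}.\tag{1}$$

**This statement is false, so it cannot be proved at its printed strength.** The argument in [1] uses the step $\alpha h_k/(LR^2)$, which must lie in $[0,1]$. The hypothesis allows this step to be as large as $1/\alpha$. The same obstacle was noticed in an earlier block method by Zhang et al. [9].

The closest correct result is the line-search theorem of Lacoste-Julien et al. [6, Appendix C], for one block per iteration on a product set. It gives a logarithmic warm-up followed by a $1/N$ rate, and we do not claim this form of bound as new. Its proof treats the two regimes separately and compares the second with a differential equation. Shorter arguments with prescribed step sizes appear in [3,6,9], and [5] gives a related bound for subsampled atoms. In those bounds the initial error enters linearly rather than logarithmically.

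Our proof covers both regimes at once. It needs no step-size schedule, no induction hypothesis, no interpolation of the iterates and no restart after the warm-up. It combines the standard one-step inequality [6,9] with integration of the reciprocal of the guaranteed progress. The latter idea is borrowed from the variable drift theorem [4,8], for which see [7, Section 3.2]. Both steps are proved below.

For convex $L$-smooth objectives and under the assumptions of [1], the contributions are:

1. A short proof of a bound for every initial error, which yields both corrections of (1) (Theorem 1).
2. Proofs of (1) itself for $\alpha\ge1/2$, and for all sufficiently large $N$, with an explicit threshold, in the traffic problem (Theorem 2).
3. A road network that refutes (1) for $\alpha<1/3$ and shows that the corrections are sharp as $\alpha=1/n\to0$ (Section 5).

## 2 Problem statement

We consider the problem

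$$f(x)\to\min_{x\in\mathcal X},$$

where $\mathcal X$ is compact and convex, $f$ is convex, and $x^*$ is a minimizer. The constants $L,R>0$ are not defined in [1], and we read them as its proof uses them. The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X$, and the Euclidean diameter of $\mathcal X$ is at most $R$.

In the traffic problem, $x$ is the vector of edge flows and

$$f(x)=\sum_e\int_0^{x_e}\tau_e(t)\,dt,\qquad \tau_e(t)=\bar t_e\left(1+\rho\,(t/\bar f_e)^{1/\mu}\right).$$

Here $x=\Theta v$, where $\Theta$ is the edge-path incidence matrix. The vector $v$ of path flows ranges over a product of scaled simplices, one for each correspondence.

### 2.1 Frank-Wolfe

At a point $x$, the Frank-Wolfe method finds $y\in\arg\min_{s\in\mathcal X}\langle\nabla f(x),s\rangle$ and minimizes $f$ on the segment $[x,y]$. The choice of $y$ and convexity give

$$\langle\nabla f(x),y-x\rangle\le\langle\nabla f(x),x^*-x\rangle\le f(x^*)-f(x).\tag{2}$$

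## 3 Stochastic subset conditional gradient

We restate the assumptions of [1].

**Assumption 1.** $\mathcal X=\Theta\mathcal Z$, where $\Theta$ is linear and $\mathcal Z$ is compact and convex. The coordinates of $\mathcal Z$ are divided into $n$ blocks.

Let $Q$ be a uniformly random set of $m\ge1$ blocks, and put $\alpha=m/n$. Given $v\in\mathcal Z$ and a vector $r$, the restricted oracle returns

$$u^Q\in\arg\min\{\langle r,\Theta u\rangle:\ u\in\mathcal Z,\ u_i=v_i\text{ for }i\notin Q\}.$$

**Assumption 2.** For all $v$ and $r$, there is a minimizer $w$ of $\langle r,\Theta\,\cdot\,\rangle$ over $\mathcal Z$ such that $u_i^Q=w_i$ for every $Q$ and every $i\in Q$.

**Assumption 3.** For all $v$ and $r$, there is a minimizer $y$ of $\langle r,\cdot\rangle$ over $\mathcal X$ such that $\mathbb E\,\Theta u^Q=\alpha y+(1-\alpha)\Theta v$.

Each block belongs to $Q$ with probability $\alpha$, so Assumption 2 implies Assumption 3 with $y=\Theta w$. The traffic problem satisfies Assumption 2 when ties are broken by a fixed rule in each block.

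**Algorithm** (Stochastic Correspondences Frank-Wolfe [1]). Start from $v_0\in\mathcal Z$ and write $x_k=\Theta v_k$. For $k=0,1,\dots$:

1. Draw $Q$ independently of the past.
2. Compute $u^Q$ for $v=v_k$ and $r=\nabla f(x_k)$, and set $s_k=\Theta u^Q$.
3. Choose $\gamma_k\in\arg\min_{\gamma\in[0,1]}f(x_k+\gamma(s_k-x_k))$.
4. Set $v_{k+1}=v_k+\gamma_k(u^Q-v_k)$.

We write $\mathbb E_k$ for expectation conditional on the first $k$ iterations.

## 4 Method convergence

**Theorem 1.** *In the setting of Section 2, suppose that Assumption 1 and one of Assumptions 2 and 3 hold. Put $C=LR^2$ and $\lambda=\ln\max\{1,\,2\alpha h_0/C-1\}$. Then, whenever $\alpha N+2>\lambda$,*

$$h_N\le\frac{2C}{\alpha(\alpha N+2-\lambda)}.\tag{3}$$

*In particular:*

*(a) If $h_0\le LR^2/\alpha$, then for all $N\ge0$,*
$$h_N\le\frac{2LR^2}{N+2}\cdot\frac1{\alpha^2}.$$

*(b) If $h_0\le LR^2/\alpha^2$, then for all $N\ge T:=\alpha^{-1}\ln(2/\alpha-1)$,*
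$$h_N\le\frac{2LR^2}{N-T+2}\cdot\frac1{\alpha^2}.$$

*Proof.* Fix $\gamma\in[0,1]$. Line search and smoothness give the first inequality below. Assumption 3 and (2) give the second:

$$\begin{aligned}\mathbb E_kf(x_{k+1})&\le f(x_k)+\gamma\langle\nabla f(x_k),\mathbb E_ks_k-x_k\rangle+\tfrac12\gamma^2C\\&\le f(x_k)-\alpha\gamma\,(f(x_k)-f(x^*))+\tfrac12\gamma^2C.\end{aligned}$$

Put $z_k=\alpha h_k/C$. Taking expectations and then the best $\gamma$ yields

$$z_k-z_{k+1}\ge\alpha H(z_k),\qquad H(z):=\max_{\gamma\in[0,1]}\Big(\gamma z-\frac{\gamma^2}2\Big)=\begin{cases}z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1.\end{cases}\tag{4}$$

We may assume $z_N>0$. Since $H$ is increasing, for $k<N$ we have

$$\int_{z_{k+1}}^{z_k}\frac{dz}{H(z)}\ge\frac{z_k-z_{k+1}}{H(z_k)}\ge\alpha.\tag{5}$$

Summing over $k$, with oriented integrals,

$$\alpha N\le\int_{z_N}^{1}\frac{dz}{H(z)}+\int_1^{z_0}\frac{dz}{H(z)}\le\Big(\frac2{z_N}-2\Big)+\lambda.$$

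The first integral equals $2/z_N-2$ if $z_N\le1$, and is at most that otherwise because $H(z)\le z^2/2$. The second equals $\lambda$ if $z_0\ge1$, and is negative otherwise. Rearranging gives (3).

In case (a) we have $\lambda=0$, and in case (b) we have $\lambda\le\alpha T$. Both now follow from $2\ge2\alpha$. □

For part (a) alone, the usual induction with steps $2/(\alpha k+2)$ is about as short. The saving over earlier proofs lies in (3) and part (b), where the hypothesis of [1] is kept and the warm-up has to be included.

The next theorem gives two cases in which (1) needs no change.

**Theorem 2.** *Under the assumptions of Theorem 1, let $h_0\le LR^2/\alpha^2$. Then the conclusion of (1) holds:*

*(a) for all $N\ge0$, if $\alpha\ge1/2$;*

*(b) for all $N\ge\dfrac{\ln(2/\alpha^2)}{\alpha(1-\alpha)}$, if $\alpha<1$, Assumption 2 holds, and $\mathcal Z$ is the product of its block sets, as in the traffic problem.*

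*Proof.* (a) We must show that $z_N\le2/(\alpha(N+2))$, given $z_0\le1/\alpha$. The step $\gamma=1/(2\alpha)$ is admissible in (4) and gives $z_{k+1}\le z_k/2+1/(8\alpha)$. Hence

$$z_1\le\frac5{8\alpha}\le\frac2{3\alpha},\qquad z_2\le\frac7{16\alpha}\le\frac1{2\alpha}\le1.$$

For $N>2$ and $z_N>0$, summing (5) from $k=2$ gives

$$\alpha(N-2)\le\frac2{z_N}-\frac2{z_2}\le\frac2{z_N}-4\alpha,$$

which is the claim.

(b) The proof of (3) uses $C$ only as an upper bound for $L\,\mathbb E_k\|s_k-x_k\|^2$. (Averaged curvature is used in the same way in [9].) We show that $C=\alpha LR^2$ is such a bound.

By Assumption 2, $s_k-x_k=\sum_{i\in Q}d_i$, where $d_i$ is the change in $x_k$ caused by replacing block $i$ of $v_k$ with $w_i$. Since $\mathcal Z$ is a product, every signed sum $\sum_i\pm d_i$ is a difference of two points of $\mathcal X$, so its norm is at most $R$. Averaging the squared norm over all signs gives $\sum_i\|d_i\|^2\le R^2$.

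Two distinct blocks both belong to $Q$ with probability $\alpha p$, where $p=(m-1)/(n-1)$. Therefore

$$\mathbb E_k\|s_k-x_k\|^2=\alpha p\,\Big\|\sum_id_i\Big\|^2+\alpha(1-p)\sum_i\|d_i\|^2\le\alpha R^2.$$

With $C=\alpha LR^2$ we have $\lambda\le\ln(2/\alpha^2)\le\alpha(1-\alpha)N$. Thus (3) gives

$$h_N\le\frac{2LR^2}{\alpha^2N+2}\le\frac{2LR^2}{\alpha^2(N+2)}.\qquad\square$$

## 5 Counterexample

**Theorem 3.** *For all integers $1\le m\le n$ and every $c>1$, there is a traffic problem satisfying Assumptions 1–3, with $L=1$ and $R^2=2n$, and a starting point for which*

$$h_0=cn,\qquad h_N=(1-\alpha)^Nh_0\quad\text{for all }N\ge0.$$

*Proof.* Take $n$ disjoint origin-destination pairs with unit demand, each forming one block. Join each pair by a fast road with travel time $1+t$ and a slow road with travel time $1+c+t$, where $t$ is the flow on that road. These times have the form given in Section 2, with $\rho=\mu=1$ and $\bar t_e=\bar f_e\in\{1,1+c\}$.

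The Hessian of $f$ in the edge flows is the identity, and the squared diameter of $\mathcal X$ is $2n$. If $t_i\in[0,1]$ is the flow on the $i$-th slow road, then

$$f(x)-f(x^*)=\sum_{i=1}^n\big((c-1)t_i+t_i^2\big).$$

Start with every $t_i=1$, so that $h_0=cn$. The objective is strictly increasing in each $t_i$. Hence the oracle always selects the fast roads, and line search sets $t_i=0$ for every $i\in Q$.

After $N$ iterations, a block contributes $c$ if it has never been drawn and $0$ otherwise. The first event has probability $(1-\alpha)^N$. □

The example has three consequences.

1. **Statement (1) fails for every $\alpha<1/3$.** Take $c=2/\alpha^2$, so that $h_0=LR^2/\alpha^2$. At $N=1$, statement (1) would require $1-\alpha\le2/3$. For instance, $n=4$ and $m=1$ give $h_0=128$ and $h_1=96$, while the asserted bound is $256/3$.

2. **The hypothesis of Theorem 1(a) is optimal up to a factor $2e$ for $\alpha=1/n$, $n\ge2$.** Take $c=4en$, so that $h_0=2eLR^2/\alpha$. At $N=n-1$,
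$$h_N>\frac{h_0}e=2nLR^2>\frac{2LR^2}{\alpha^2(N+2)}.$$

3. **The delay in Theorem 1(b) is asymptotically exact for $\alpha=1/n\to0$.** Take $c=2n^2$ with $n\ge2$, and suppose that the conclusion of Theorem 1(b) holds with some delay $T'\ge0$. At $N=\lceil T'\rceil+n$ it gives
$$e^{-N/(n-1)}\le(1-1/n)^N\le2/n.$$
Hence $T'\ge(n-1)\ln(n/2)-n-1$. Both this lower bound and $T=n\ln(2n-1)$ equal $n\ln n+O(n)$.

## 6 Conclusion

For smooth convex problems satisfying the assumptions of [1], every iteration consumes at least $\alpha$ of the integral of $1/H$. This gives the bound of [1] when $h_0\le LR^2/\alpha$. Under the original hypothesis it gives the same bound after a logarithmic delay, which cannot be avoided in general.

The uncorrected statement is true for $\alpha\ge1/2$ and false for $\alpha<1/3$. We have not decided it for $1/3\le\alpha<1/2$, although Theorem 1 applies there as well.

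## References

1. Anonymous: Stochastic subset conditional gradient. Manuscript
2. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly **3**(1–2), 95–110 (1956)
3. Ignashin, I., Yarmoshik, D., Raigorodskii, A.: Stochastic Origin Frank-Wolfe for traffic assignment. arXiv:2509.23840 (2025)
4. Johannsen, D.: Random combinatorial structures and randomized search heuristics. Ph.D. thesis, Universität des Saarlandes (2010)
5. Kerdreux, T., Pedregosa, F., d'Aspremont, A.: Frank-Wolfe with subsampling oracle. In: International Conference on Machine Learning (2018). arXiv:1803.07348
6. Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P.: Block-coordinate Frank-Wolfe optimization for structural SVMs. In: International Conference on Machine Learning (2013). arXiv:1207.4747
7. Lengler, J.: Drift analysis. arXiv:1712.00964 (2017)
8. Mitavskiy, B., Rowe, J.E., Cannings, C.: Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. International Journal of Intelligent Computing and Cybernetics **2**(2), 243–284 (2009)
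9. Zhang, L., Wang, G., Romero, D., Giannakis, G.B.: Randomized block Frank-Wolfe for convergent large-scale learning. arXiv:1612.08461 (2016)
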